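# Causal Strategic Learning with Heterogeneous Agents: A Sharp Admission Threshold at the Tukey Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far causal estimation under competitive selection extends beyond agents who all convert effort in the same way. For such agents, Vo et al. (2024) recover the causal parameters at any admission rate. We let the conversion matrices vary by any small amount $h>0$. The model has $m\ge2$ covariates, bounded linear scores, noise of bounded conditional second moment, and a known baseline density bounded above and below on a ball.

Firstly, for one decision maker who admits the top fraction $\rho$, we show that the critical admission rate of every such applicant pool is its maximal Tukey depth, which is $1/2$ for symmetric pools. Below it, two populations with opposite causal parameters generate identically distributed data under every adaptive sequence of rules. Above it, error $O(T^{-1/2+\eta})$ is attainable in $T$ rounds for every $\eta>0$. When $\rho=1/2-\delta$, $\delta$ is small and $h\le\delta$, the minimax error over pools is $\Theta(T^{-1/2}+h\delta^{m-1})$.

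Secondly, we extend the threshold to several decision makers who coordinate all rules and share all data. Suppose that they use cutoffs with rates other than $1/2$, the pool is symmetric, and agents follow a common prestige order. Then at most one decision maker can guarantee consistent estimation: the one who enrols the median agent.

**Keywords:** Causal Inference · Strategic Learning · Lower Bounds

## 1 Introduction

Institutions that admit students, hire workers or grant loans often publish their scoring rules, and applicants adapt to them (Hardt et al., 2016). Whether this adaptation helps the applicants depends on which attributes cause good outcomes (Miller et al., 2020). Causal strategic learning uses the adaptation itself to find out, since a change of rule is an experiment on the applicants' attributes (Shavit et al., 2020).

Consider a college that scores applicants by their SAT result and high school GPA, and wants to know how each affects college GPA. Harris et al. (2022) show that the published rule is a valid instrument, even if students differ in how well they turn effort into grades. Their argument uses the outcome of every applicant, whereas a college only sees those who enrol. Vo et al. (2024) address this by having the college, or *decision maker* (DM), rescale its rule. If all applicants, or *agents*, convert effort in the same way, rescaling changes effort and preserves ranks, so the selection bias cancels. Competing DMs obtain the same cancellation by rescaling in step. Vo et al. leave heterogeneous conversion open.

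Related work does not settle this case. Elwert and Segarra (2020) compute the bias of the standard instrumental variable estimator under truncation in Gaussian models, which leaves room for better estimators. Hoderlein et al. (2017) prove non-identification in triangular models whose outcome coefficients are random too, while here they are constant and would be identified without selection. Sahoo and Wager (2022) treat heterogeneous agents under a quantile cutoff and estimate policy gradients. Vo et al. (2026) allow heterogeneous costs, with observed baselines and exogenous outcome noise. We know of no earlier result that determines the admission rates at which the causal parameters can be learned.

Returning to the example, suppose that the applicant pool is symmetric. We show that a college admitting 51% can estimate its causal parameters at rate $T^{-1/2}$. A college admitting 49% may never learn the sign of a small effect, although by varying its rule it can observe all but a small group of middling applicants. That group can conceal a causal effect acting on the whole population (Proposition 1). For a general pool, the critical rate is its maximal Tukey depth (Theorem 3.1). Just below one half, we determine the minimax error up to constants when heterogeneity is small (Theorem 3.2). Under competition, a college can also lose the middling applicants to a rival, and sharing data does not repair the loss (Theorem 3.4).

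Section 2 sets up the model, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Appendix A contains the proofs.

## 2 Selection of Heterogeneous Agents

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. The closed unit ball of $\mathbb R^m$, $m\ge2$, is $\mathbb B$, and the standard basis is $\mathbf e_1,\dots,\mathbf e_m$. We usually drop the round index.

**Agents' responses.** We use the model of Vo et al. (2024). In each of $T$ rounds, every DM $j\in[n]$ publishes a rule $\theta_j$ with $0<\|\theta_j\|\le1$. A new agent draws, independently of the past and of the rules, a type consisting of a baseline $B$, a conversion matrix $\mathcal E$ and noises $O_1,\dots,O_n$. These components may be dependent. Agents share preference weights $\gamma_j>0$ that sum to one. With $M=\mathcal E\mathcal E^\top$, the best response under quadratic cost gives the covariates and potential outcomes

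$$X=B+Ms,\qquad s=\sum_j\gamma_j\theta_j,\qquad Y_j=X^\top\theta_j^*+O_j .$$

We call $s$ the *incentive*. An *environment* consists of the causal parameters $\theta_j^*$ and the law of the type.

**Selection and compliance.** The agent's rank $U_j$ is the population CDF of $\theta_j^\top X$ under the current rules, evaluated at the agent's own score. The DMs make offers independently with probabilities $\pi_j(U_j)$, for fixed nondecreasing functions $\pi_j$. Vo et al. define ranking selection by $\pi_j(u)=u$. Their experiments use the *cutoff* $\pi_j(u)=\mathbf 1\{u>1-\rho_j\}$ with admission rate $\rho_j\in(0,1]$, to which their identification results also apply.

An agent with offers from the set $S$ enrols at $i$ with probability $\kappa_i(S)$, whatever their type, where $\kappa_i(S)=0$ for $i\notin S$. We write $Z=i$ for this event. Its probability given the ranks $u\in[0,1]^n$ is

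$$P_i(u)=\sum_{S}\kappa_i(S)\prod_{j\in S}\pi_j(u_j)\prod_{j\notin S}\bigl(1-\pi_j(u_j)\bigr).$$

**Decision makers' information.** Each round reveals $X$, the ranks, the offers and $Z$. The outcome $Y_j$ is revealed only if $Z=j$. A *protocol* chooses the rules of all DMs, adaptively and possibly at random, and uses all the data to output an estimate $\hat\theta_i$ for a given DM $i$. It knows $\gamma,\pi,\kappa$ and the density $p$ of $B$. Ranking already requires the score distributions, and these determine $p$ as the rules shrink to zero.

Two environments are *indistinguishable* if they have the same law of $(B,M)$ and every protocol produces the same law of data in both, for every $T$.

## 3 Main Results

We replace homogeneous conversion by the following assumptions, with known constants $\Lambda\ge1$ and $h\in(0,1/2]$.

**A1.** *Regular baselines:* $p$ lies between $1/\Lambda$ and $\Lambda$ times the uniform density on $\mathbb B$.

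**A2.** *Bounded heterogeneity:* $\|M-I\|\le h$.

**A3.** *Bounded effects and noise:* $\|\theta_i^*\|\le1$ and $\mathbb E[O_i^2\mid B]\le1$.

These hold throughout. Positive constants $c,C$ depend only on $m$ and $\Lambda$ unless stated otherwise. The minimax errors of DM $i$ are

$$\mathcal R_T(p,h)=\inf_{\text{protocols}}\ \sup_{\text{environments with baseline }p}\mathbb E\|\hat\theta_i-\theta_i^*\|,\qquad \mathcal R_T(h)=\sup_p\mathcal R_T(p,h).$$

Indistinguishable environments with $\theta_i^*=\pm\beta$ force $\mathcal R_T(p,h)\ge\|\beta\|$ for all $T$.

**Definition 1 (Depth; Tukey, 1975).** For $v\neq0$, let $F_v(x)=\Pr(v^\top B\le v^\top x)$. The depth of $x$ is $\min_vF_v(x)$. The depth $d=d(p)$ of the pool is the largest depth of any point.

One always has $1/(m+1)\le d\le1/2$ (Donoho and Gasko, 1992). If $p$ is symmetric, meaning $p(b)=p(-b)$, then $d=1/2$.

### 3.1 Impact of the Admission Rate

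Our main construction shows that missing the outcomes on a single ball, however small, destroys identification in every direction.

**Proposition 1 (Blind ball).** *Suppose the closed ball with centre $z$ and radius $r>0$ lies in $\mathbb B$, and $\|\beta\|\le c\min\{h,r\}\,r^{m+1}$. There are two environments with baseline density $p$ such that:*

1. *their causal parameters are $\theta_i^*=\beta$ and $\theta_i^*=-\beta$;*
2. *they have the same law of $(B,M)$, with $\|M-I\|\le\min\{h,r\}$, and $Y_j=0$ for $j\ne i$;*
3. *for every $\|s\|\le1$, their laws of $(X,Y_i)$ agree on $\{\|X-s-z\|>2r\}$.*

*If $p$ is uniform and $z=0$, the exponent $m+1$ can be replaced by $m-1$.*

Intuitively, an incentive moves heterogeneous agents past one another. If the noise is suitably correlated with $M$, then every visible region gains agents with high noise and loses agents with low noise, which looks like improvement. The balance is made up inside the ball. The flow across its boundary is of order $h$ times its surface area, which explains the factor $hr^{m-1}$. The proof makes this imitation exact for the whole outcome distribution and all incentives at once.

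With a cutoff, such a ball appears when the admission rate falls below $d$.

**Theorem 3.1 (Depth threshold).** *Let a single DM use a cutoff with rate $\rho$.*

1. *If $\rho=d-\delta$ with $\delta>0$, then for every $\|\beta\|\le c\min\{h,\delta\}\delta^{m+1}$ there are indistinguishable environments with baseline $p$ and $\theta^*=\pm\beta$.*
2. *If $\rho>d$, then $\mathcal R_T(p,h)=O(T^{-1/2+\eta})$ for every $\eta>0$. The implied constant may depend on $p,\rho,\eta$.*
3. *If $\rho>1/2$, then $\mathcal R_T(h)\le C(\rho-1/2)^{-3/2}\,T^{-1/2}$.*

The critical rate therefore jumps from $0$ for homogeneous agents to $d$ for every $h>0$. The next theorem measures the error near the worst-case threshold.

**Theorem 3.2 (Minimax error).** *There is $\delta_0=\delta_0(m,\Lambda)>0$ such that the following holds for a single DM with cutoff rate $\rho=1/2-\delta$, $0\le\delta\le\delta_0$. If $h\le\delta$, then for all $T\geq1$,*

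$$c\bigl(T^{-1/2}+h\delta^{m-1}\bigr)\le\mathcal R_T(h)\le C\bigl(T^{-1/2}+h\delta^{m-1}\bigr).$$

*For all $h\in(0,1/2]$ and $\eta>0$, with $C_\eta$ depending also on $\eta$,*

$$c\bigl(T^{-1/2}+\min\{h,\delta\}\delta^{m-1}\bigr)\le\mathcal R_T(h)\le C_\eta\bigl(T^{-1/2+\eta}+h\delta^{m-1}\bigr).$$

Together, the two theorems show that $\mathcal R_T(h)\to0$ if and only if $\rho\ge1/2$.

**Consequences for agent welfare.** Vo et al. propose that a regulator forbid rules whose incentives lower agents' outcomes. Below the threshold, this requirement cannot always be checked.

**Corollary 3.3 (No audit).** *Let a single DM use a cutoff with $\rho<d$. For every rule $\theta$, there are two indistinguishable environments such that responding to $\theta$ strictly raises every agent's outcome in one and strictly lowers it in the other.*

### 3.2 Impact of Competition

By choosing its direction, each DM can give a deepest baseline any rank in $[d,1-d]$. What matters is whether some combination of these ranks sends that agent to DM $i$.

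**Theorem 3.4 (Depth threshold, extended).** *Let $n\ge1$.*

1. *Suppose $P_i=0$ on $(d-\delta,1-d+\delta)^n$ for some $\delta\in(0,d]$. Then for every $\|\beta\|\le c\min\{h,\delta\}\delta^{m+1}$ there are indistinguishable environments with baseline $p$ and $\theta_i^*=\pm\beta$. For uniform $p$, the exponent $m+1$ can be replaced by $m-1$.*
2. *Suppose $P_i:[0,1]^n\to[0,1]$ is positive and continuous at some point of $[d,1-d]^n$. Then $\mathcal R_T(p,h)=O(T^{-1/2+\eta})$ for every $\eta>0$. The implied constant may depend on $p,\gamma,P_i,\eta$.*

A DM who enrols agents with all ranks near $1/2$ can attain the parametric rate. The protocol below has some rivals reverse their rules.

**Algorithm 1 (Mirror protocol).** *Input:* a set $S\ni i$, a width $w>0$, and the medians $\mu_l$ of the coordinates $B_l$.

1. In each round, draw $l$ uniformly from $[m]$ and, independently, $\tau$ uniformly from $[-1,1]$.
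2. The DMs in $S$ publish $\tau\mathbf e_l$. The others publish $-(\gamma_i/2)\tau\mathbf e_l$.
3. Set $V=\tau-(X_l-\mu_l)/16$ and $\xi=V\,\mathbf 1\{|V|\le w\}\,\mathbf e_l$.
4. After $T$ rounds, return

$$\hat\theta_i\in\arg\min_{\|\theta\|\le1}\Bigl\|\sum_{t:\,Z_t=i}\frac{\xi_t\,(Y_{it}-X_t^\top\theta)}{P_i(U_t)}\Bigr\|.\tag{1}$$

**Theorem 3.5 (Median agent).** *Suppose that for some $S\ni i$ and $\delta\in(0,1/2]$,*

$$P_0:=\kappa_i(S)\prod_{j\in S}\pi_j(\tfrac12-\delta)\prod_{j\notin S}\bigl(1-\pi_j(\tfrac12+\delta)\bigr)>0.$$

*Then Algorithm 1 with $w=c\delta$ has expected error at most $C/(\gamma_i\sqrt{P_0\delta^3T})$.*

Although $V$ is built from the confounded covariates, it is uniform on $[-w,w]$ for every type once we condition on $|V|\le w$. It is therefore a valid instrument on this window. The use of a uniform variable to neutralise selection is related to the special regressor of Lewbel (2007).

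**Corollary 3.6 (Who can learn).** *Suppose all DMs use cutoffs with $\rho_j\notin\{d,1-d\}$. Then $\mathcal R_T(p,h)\to0$ for DM $i$ if and only if $\kappa_i(S)>0$ for some $S$ with*

$$\{j:\rho_j>1-d\}\subseteq S\subseteq\{j:\rho_j>d\}.$$

*Suppose further that $p$ is symmetric and agents accept their best offer in a common strict order. Then the condition holds only for the most preferred DM with $\rho_j>1/2$, if there is one, and that DM's minimax error is $\Theta(T^{-1/2})$.*

## 4 Examples

The following cases are consequences of the results above and involve no simulation.

**Shape of the pool ($n=1$).** Let $m=2$ and $\rho=0.4$. For a symmetric pool, consistency cannot be guaranteed. Now spread 3% of the applicants uniformly over $\mathbb B$, and divide the rest equally among three small discs at the corners of a triangle. Every point lies outside the convex hull of some two discs, so $d\le0.97/3+0.03<0.4$. The same college now learns at a nearly parametric rate.

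**Open admission ($n=2$).** Take a symmetric pool. The preferred college admits 51% and the other admits everyone. The first can learn at rate $T^{-1/2}$. The second enrols 49% of all applicants and cannot guarantee consistency under any joint protocol.

**A rival that never changes ($n=2$).** Suppose the preferred college uses a cutoff with any $\rho_1>0$ and always publishes the same $\theta_1$. This complies with the cooperative protocol of Vo et al. Choose an interior point $z$ with $F_{\theta_1}(z)>1-\rho_1$. For small $r$, Lemma A.1 shows that in the environments of Proposition 1 this college takes every agent with $\|X-s-z\|\le2r$. The second college's parameters are then not identified, even if it admits everyone.

## 5 Conclusion

Identification at every admission rate does not survive any amount of unrestricted heterogeneity in effort conversion. Under A1–A3, it gives way to a threshold set by the depth of the pool. In a symmetric market with cutoffs, a DM needs to enrol the median agent.

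Our counterexamples vary all entries of $M$ and use noise with polynomial tails, so they do not rule out identification under further restrictions on either. Our estimators use scores with negative weights, which an institution may be unable to publish. We have not closed the gap in Theorem 3.2 for $h>\delta$, nor decided the boundary case $\rho=d<1/2$.

## A Proofs of the Main Results

### A.1 Ranks and Depth

By A1, all projections $v^\top B$ with $\|v\|=1$ have densities bounded by some $L=L(m,\Lambda)\ge1$.

**Lemma A.1.** *Let $z\in\mathbb R^m$.*

1. *If $\|M-I\|\le h$ almost surely, then $|U_j-F_{\theta_j}(z)|\le L(\|X-s-z\|+h\|s\|)$.*
2. *If $z$ has depth $d_z$, the range of $v\mapsto F_v(z)$ is $[d_z,1-d_z]$, which contains $[d,1-d]$.*

*Proof.* Let $v=\theta_j/\|\theta_j\|$. An agent with $X-s=x$ has rank $\Pr(v^\top B+v^\top(M-I)s\le v^\top x)$. This lies between the two values $\Pr(v^\top B\le v^\top x\pm h\|s\|)$, which gives the first claim. For the second, $F_v(x)$ is jointly continuous because $B$ has a density, the unit sphere is connected, and $F_{-v}=1-F_v$. ∎

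### A.2 Blind Ball (Proposition 1)

Let $\mathcal K$ be the closed ball with centre $z$ and radius $r$. For $\mathbf a\in[m]^k$, write $\partial_{\mathbf a}=\partial_{a_1}\cdots\partial_{a_k}$ and $x_{\mathbf a}=x_{a_1}\cdots x_{a_k}$.

We first write $p$, away from $\mathcal K$, as a sum of derivatives of high order. The tools are the averaged Taylor formula (Brenner and Scott, 2008, Ch. 4) and iterated mollifiers (Hörmander, 1983, Ch. 1).

**Lemma A.2.** *Let $A=Cr^{-m-1}$. For every $k\ge1$ there are $C^k$ functions $\Phi_{\mathbf a,\mathbf a'}$ on $\mathbb R^m\setminus\mathcal K$, indexed by $\mathbf a,\mathbf a'\in[m]^k$ and vanishing outside $\mathbb B$, such that*

$$\sum_{\mathbf a,\mathbf a'}\partial_{\mathbf a}\partial_{\mathbf a'}\Phi_{\mathbf a,\mathbf a'}=p\ \text{ as distributions on }\mathbb R^m\setminus\mathcal K,\qquad|\partial^\alpha\Phi_{\mathbf a,\mathbf a'}|\le\frac{A^k}{k!}\ \text{ for }|\alpha|=k.$$

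*If $p$ is uniform and $z=0$, one can take $A=Cr^{1-m}$.*

*Proof. General case.* Convolve a smooth bump of radius $r/2$ centred at $z$ with $k$ bumps of radius $r/(2k)$ centred at $0$. This gives a probability density $\psi$ supported in $\mathcal K$. Placing at most one derivative on each small bump shows that $|\partial^\alpha\psi|\le Cr^{-m}(Ck/r)^{|\alpha|}$ for $|\alpha|\le k$.

If a test function $\varphi$ vanishes near $\mathcal K$ and $x'\in\mathcal K$, Taylor's formula gives

$$\varphi(b)=\sum_{\mathbf a,\mathbf a'}\int_0^1\frac{(1-t)^{2k-1}}{(2k-1)!}(b-x')_{\mathbf a}(b-x')_{\mathbf a'}\,(\partial_{\mathbf a}\partial_{\mathbf a'}\varphi)\bigl((1-t)x'+tb\bigr)\,dt .$$

Integrate against $p(b)\psi(x')$ and substitute $x=(1-t)x'+tb$. With $\Theta_b(x')=\psi(x')(b-x')_{\mathbf a}(b-x')_{\mathbf a'}$, we obtain the distributional identity for

$$\Phi_{\mathbf a,\mathbf a'}(x)=\int_0^1\frac{(1-t)^{2k-1-m}}{(2k-1)!}\,\mathbb E\,\Theta_B\Bigl(\frac{x-tB}{1-t}\Bigr)\,dt .$$

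This vanishes outside $\mathbb B$ by convexity. For $|\alpha|\le k$, the Leibniz rule gives $|\partial^\alpha\Theta_b|\le r^{-m}(Ck/r)^k\mathbf 1_{\mathcal K}$. The factor $(1-t)^{-|\alpha|}$ from the chain rule is absorbed by $(1-t)^{2k-1}$. Moreover,

$$(1-t)^{-m}\Pr\Bigl(\frac{x-tB}{1-t}\in\mathcal K\Bigr)\le C.$$

This is immediate for $t\le1/2$, and for $t>1/2$ the event confines $B$ to a ball of radius $2(1-t)r$. We may thus differentiate under the integral, and

$$|\partial^\alpha\Phi_{\mathbf a,\mathbf a'}|\le\frac{r^{-m}(Ck/r)^k}{(2k-1)!}\le\frac{(Cr^{-m-1})^k}{k!},$$

using $k^k\le e^kk!$ and $k!\,(k-1)!\le(2k-1)!$.

*Uniform case.* We use radial potentials, as in Newton's shell theorem. Let $g_0=1$ and define $g_k$ by

$$(t^{m-1}g_k')'=t^{m-1}g_{k-1},\qquad g_k(1)=g_k'(1)=0 .$$

Then $g_k$ vanishes to order $2k$ at $1$. For $k\geq1$, the function $\Phi_k(x)=p(x)g_k(\|x\|)$ is therefore $C^{2k-1}$ off the origin, and $\Delta^k\Phi_k=p$ there. Take $\Phi_{\mathbf a,\mathbf a'}=\mathbf 1\{\mathbf a=\mathbf a'\}\Phi_k$.

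Each $g_k$ is holomorphic on the sector $\Omega=\{t:0<|t|<2,\ |\arg t|<\pi/4\}$. Every point on the segment from $1$ to $t\in\Omega$ has modulus at least $|t|/2$. Integrating along this segment gives, by induction,

$$|t^{m-1}g_k'(t)|\le2^{(m-1)k}\frac{|1-t|^{2k-1}}{(2k-1)!},\qquad|t^{m-1}g_k(t)|\le2^{(m-1)(k+1)}\frac{|1-t|^{2k}}{(2k)!}.$$

Around a real point $x\in\mathbb B\setminus\{0\}$, the function $(\sum_lx_l^2)^{1/2}$ extends holomorphically to a polydisc of radius $c\|x\|$, with values in $\Omega$ of modulus at least $\|x\|/2$. On this polydisc, the first derivatives of the extension of $g_k(\|\cdot\|)$ are bounded by $C^k\|x\|^{1-m}/(2k-1)!$. Cauchy's estimate for the other $k-1$ derivatives gives

$$|\partial^\alpha\Phi_k|\le C^kr^{2-m-k}/k!\qquad\text{off }\mathcal K,\ |\alpha|=k .$$

Finally, $r\le1$, and $k+m-2\le k(m-1)$ because $m\ge2$. ∎

Next we choose a joint law for the conversion matrix and the noise. Let $G$ range over symmetric $m\times m$ matrices, and put $\lambda=1-\operatorname{tr}G^2$. Define the probability density

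$$q(G,y)\propto(y^2+\sigma^2/\lambda^2)^{-2}\,\mathbf 1\{\lambda>0\}.$$

The second moment of $y$ is $\sigma^2\int_{\lambda>0}\lambda\,dG\big/\int_{\lambda>0}\lambda^3\,dG$, and we fix $\sigma=\sigma(m)$ to make it $1/8$. Let $\partial^G_{aa'}$ be the derivative in $G$ along $(\mathbf e_a\mathbf e_{a'}^\top+\mathbf e_{a'}\mathbf e_a^\top)/2$. Set

$$W=-2(I+hG)\beta,\qquad q_{\mathbf j}=W_{\mathbf j}\,\partial_y^kq\quad(\mathbf j\in[m]^k).$$

**Lemma A.3.** *Let $k\ge1$. Each $q_{\mathbf j}$ is $C^k$ in $G$, including across $\lambda=0$. Any $l\le k$ of the derivatives $\partial^G_{aa'}$, applied to it, give a function bounded by $(C\|\beta\|)^k\,k!\,l!\,q$. If $\|\beta\|\le c$ and $\|s\|\le1$, then*

$$q(G,y+W^\top s)=q+\sum_{k\ge1}\frac1{k!}\sum_{\mathbf j\in[m]^k}s_{\mathbf j}q_{\mathbf j},\tag{2}$$

*where the $k$-th term is at most $16\cdot2^{-k}q$ in absolute value.*

*Proof.* Fix $(G,y)$ with $\lambda>0$. Perturb $G$ by a complex symmetric matrix of Frobenius norm at most $\lambda/16$, and $y$ by a complex number of modulus at most $\sigma/(4\lambda)$. Then $\lambda$ moves by at most $\lambda/5$, and $1/\lambda$ by at most $1/(4\lambda)$. Each factor $y\pm\mathrm i\sigma/\lambda$ moves by at most $\sigma/(2\lambda)$, which is at most half its modulus. So the holomorphic extension of $q$ is bounded by $16q(G,y)$ on this neighbourhood, where also $\|W\|\le4\|\beta\|$.

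Cauchy's estimate bounds the stated derivative by $(C\|\beta\|)^kk!\,l!\,\lambda^{k-l}q$. This implies the claimed bound. It also tends to zero as $\lambda\to0$, which gives the smoothness. Equation (2) is the Taylor series in $y$, and the bound on its terms holds once $|W^\top s|\le\sigma/8$. ∎

*Main proof.* Replace $h$ by $\min\{h,r\}$ and let $M=I+hG$. In both cases of the proposition, the hypothesis reads $\|\beta\|\le ch/A$, with $A\ge1$ from Lemma A.2. With $\partial_a$ acting on $b$, define

$$\mathcal D_{a,a',j}=h^{-1}\bigl(\partial_a\partial^G_{a'j}+\partial_{a'}\partial^G_{aj}-\partial_j\partial^G_{aa'}\bigr).$$

On functions of $b+hGs$, the operator $\partial^G_{aj}$ acts as $h(s_j\partial_a+s_a\partial_j)/2$. Four of the six resulting terms cancel, leaving

$$\mathcal D_{a,a',j}\bigl[\varphi(b+hGs,y)\bigr]=s_j\,(\partial_a\partial_{a'}\varphi)(b+hGs,y).\tag{3}$$

This is the algebraic identity behind Korn's inequality in elasticity. It lets an operator that does not involve $s$ produce a factor $s_j$.

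For $k\ge1$, let $f_k=0$ when $b\in\mathcal K$, and otherwise let

$$f_k(b,G,y)=\frac1{k!}\sum_{\mathbf a,\mathbf a',\mathbf j\in[m]^k}\ \Bigl(\prod_{l=1}^k\mathcal D_{a_l,a'_l,j_l}\Bigr)\bigl[\Phi_{\mathbf a,\mathbf a'}(b)\,q_{\mathbf j}(G,y)\bigr].$$

The expansion has $(3m^3)^k$ terms, each with exactly $k$ derivatives in $b$ and $k$ in $G$. By the two lemmas and the lower bound on $p$,

$$|f_k|\le\frac1{k!}\Bigl(\frac{3m^3}h\Bigr)^k\frac{A^k}{k!}(C\|\beta\|)^k(k!)^2\,q\,\mathbf 1_{\mathbb B}(b)\le3^{-k}pq$$

when $c$ is small enough. Also, $\int q_{\mathbf j}\,dy=0$ for every $G$, and differentiating under the integral gives $\int f_k\,dy=0$. Hence

$$f=pq+\sum_{k\ge1}f_k$$

is a probability density between $\frac12pq$ and $\frac32pq$, with the same $(b,G)$-marginal as $pq$. The two environments are:

- $(B,G,y)\sim pq$, with $\theta_i^*=\beta$ and $O_i=y-2\beta^\top B$. Here $Y_i+\beta^\top X=y-W^\top s$.
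- $(B,G,y)\sim f$, with $\theta_i^*=-\beta$ and $O_i=y$. Here $Y_i+\beta^\top X=y$.

In both, take $\mathcal E=M^{1/2}$, and $\theta_j^*=0$, $O_j=0$ for $j\neq i$. The conditional second moments of $O_i$ given $B$ are at most $1/4+8\|\beta\|^2$ and $3/16$, so A3 holds.

It remains to prove the third claim. Let $\varphi$ be smooth with compact support in $\{\|x-z\|>2r\}\times\mathbb R$. Since $\|hGs\|\le r$, the function $\varphi(b+hGs,y)$ vanishes for $b$ near $\mathcal K$, uniformly over $\operatorname{tr}G^2\le1$. Integrate by parts, apply (3) $k$ times, and then use Lemma A.2 for each fixed $(G,y)$. This gives

$$\int\varphi(b+hGs,y)\,f_k=\frac1{k!}\sum_{\mathbf j}s_{\mathbf j}\int\varphi(b+hGs,y)\,p\,q_{\mathbf j}.$$

Summing over $k$, by (2) and dominated convergence,

$$\int\varphi(b+hGs,y)\,f=\int\varphi(b+hGs,y)\,p(b)\,q(G,y+W^\top s)=\int\varphi(b+hGs,\,y-W^\top s)\,pq .$$

The two ends are the expectations of $\varphi(X-s,\,Y_i+\beta^\top X)$ in the two environments. The map $(X,Y_i)\mapsto(X-s,Y_i+\beta^\top X)$ is invertible, so the claim follows. ∎

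### A.3 Median Agent (Theorem 3.5)

All our upper bounds use the estimator (1), with different choices of $\xi$.

**Lemma A.4.** *Suppose the rules are generated by i.i.d. draws, and $\xi\in\mathbb R^m$ is a function of the draw and $X$. Suppose $P_i(U)\ge P_0>0$ whenever $\xi\ne0$, and let $\Gamma=\mathbb E[\xi X^\top]$ be invertible. Then (1) satisfies*

$$\mathbb E\|\hat\theta_i-\theta_i^*\|\le\frac C{\sigma_{\min}(\Gamma)}\left(\|\mathbb E[\xi O_i]\|+\sqrt{\frac{\mathbb E[\|\xi\|^2(1+O_i^2)]}{P_0T}}\right).$$

*Proof.* Let $\tilde\xi=\xi/P_i(U)$ when $Z=i$, and $\tilde\xi=0$ otherwise. Let $\hat\Gamma$ and $\hat o$ be the sample means of $\tilde\xi X^\top$ and $\tilde\xi O_i$. They are unbiased for $\Gamma$ and $\mathbb E[\xi O_i]$. As $\|X\|\le5/2$, their mean squared errors are at most $C\,\mathbb E[\|\xi\|^2(1+O_i^2)]/(P_0T)$. Comparing the objective in (1) at $\hat\theta_i$ and $\theta_i^*$ gives $\|\hat\Gamma(\hat\theta_i-\theta_i^*)\|\le2\|\hat o\|$. Thus

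$$\sigma_{\min}(\Gamma)\|\hat\theta_i-\theta_i^*\|\le2\|\hat o\|+2\|\hat\Gamma-\Gamma\|,$$

and we take expectations. ∎

*Main proof.* Take $w=\delta/(16L)\le1/32$. The incentive is $s=g\tau\mathbf e_l$ for a constant $g\in[\gamma_i/2,1]$.

Suppose $\tau>0$ and $|V|\le w$. Then $X_l\ge\mu_l+16\tau-16w$. Effort raises any agent's $l$-th covariate by at most $3\tau/2$, so our agent strictly exceeds everyone with $B_l<\mu_l-16w$. These agents have mass at least $1/2-\delta$. Hence $U_j\ge1/2-\delta$ for $j\in S$, and $U_j\le1/2+\delta$ for $j\notin S$. The case $\tau<0$ is symmetric. Since each $\pi_j$ is nondecreasing, $P_i(U)\ge P_0$ whenever $\xi\ne0$.

Next, write

$$V=a_l\tau-(B_l-\mu_l)/16,\qquad a_l=1-gM_{ll}/16\in[29/32,\,1].$$

Given $l$ and the type, $V$ is uniform on an interval of length $2a_l$. This interval contains $[-w,w]$, because $|B_l-\mu_l|\le2$. Therefore

$$\mathbb E[\xi\mid\text{type}]=0,\qquad\mathbb E[\|\xi\|^2\mid\text{type}]\le w^3,\qquad\Gamma=\frac{gw^3}{3m}\,\mathbb E\bigl[\operatorname{diag}(a_l^{-2})\,M\bigr].$$

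Since $\|\operatorname{diag}(a_l^{-2})M-I\|\le0.22\cdot\frac32+\frac12=0.83$, we have $\sigma_{\min}(\Gamma)\ge c\gamma_iw^3$. Lemma A.4 gives the result. ∎

### A.4 Depth Threshold, extended (Theorem 3.4)

For the upper bound, we estimate derivatives with respect to the incentive in separate regions, and combine them so that the flows between regions cancel.

Fix an integer $K>m$ and weights $w_1,\dots,w_K$ solving the Vandermonde system $\sum_kw_kk^a=\mathbf 1\{a=1\}$ for $0\le a<K$. A *probe* consists of:

- a smooth map $\chi:\mathbb R^m\to\mathbb R^m$;
- a profile $(v_j)_{j\in[n]}$ with $0<\|v_j\|\le1$, whose incentive is $\bar v=\sum_j\gamma_jv_j$;
- a step $\epsilon\in(0,1/K]$.

Given $N$ probes, in each round draw a probe and $k\in[K]$ uniformly, publish $\theta_j=k\epsilon v_j$, and set $\xi=NKw_k\epsilon^{-1}\chi(X-s)$.

**Lemma A.5.** *Suppose $\sum_{\mathrm{probes}}\chi\,\bar v^\top=\zeta I$ for a scalar function $\zeta$. Let $H=M-I$ and*

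$$R_a(b)=\sum_{\mathrm{probes}}(h\epsilon)^{K-1}\sup_{\|x-b\|\le Kh\epsilon}\|\nabla^a\chi(x)\|.$$

*Then, with implied constants depending only on $m$ and $K$,*

$$\mathbb E[\xi\mid\mathrm{type}]=H\nabla\zeta(B)+O\bigl(hR_K(B)\bigr),$$

$$\mathbb E[\xi X^\top\mid\mathrm{type}]=\zeta(B)M+H\nabla\zeta(B)B^\top+O\bigl(hR_K(B)+R_{K-1}(B)\bigr).$$

*Proof.* For smooth $g$, Taylor's formula gives

$$\epsilon^{-1}\sum_kw_kg(k\epsilon)=g'(0)+O\Bigl(\epsilon^{K-1}\sup_{[0,K\epsilon]}\|g^{(K)}\|\Bigr).$$

Apply this to $g(t)=\chi(B+tH\bar v)$ and to $g(t)(B+tM\bar v)^\top$, and sum over the probes. The $l$-th coordinate of $\sum g'(0)$ is

$$\sum_{a,a'}H_{aa'}\,\partial_a\Bigl(\sum_{\mathrm{probes}}\chi_l\bar v_{a'}\Bigr)(B)=(H\nabla\zeta(B))_l .$$

The product rule supplies the remaining terms. ∎

*Main proof. Part 1.* Let $z$ be a deepest point, with $z=0$ in the uniform case, and let $r=\delta/(4L)$. The cap of $\mathbb B$ beyond $z$ has mass at least $d$, so $L(1-\|z\|)\ge d\ge\delta$. The ball of radius $r$ about $z$ therefore lies in $\mathbb B$. Take the environments of Proposition 1.

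By Lemma A.1, an agent with $\|X-s-z\|\le2r$ has all ranks within $3Lr<\delta$ of $[d,1-d]$, and never enrols at $i$. Fix any rules. The joint law of $X$, the ranks, the offers and $Z$ is the same in both environments. Given $X$, the offers and $Z$ are independent of $Y_i$. The outcome $Y_i$ is revealed only where the two laws of $(X,Y_i)$ agree, and the other outcomes are zero. So one round has the same law in both environments under all rules. Induction over the rounds extends this to adaptive protocols.

*Part 2.* There are $u\in[d,1-d]^n$ and $\delta,P_0>0$ such that $P_i\ge P_0$ within sup-distance $\delta$ of $u$. For each $z\in\mathbb B$, Lemma A.1 provides vectors $v_j$ of norm $1/2$ with $F_{v_j}(z)=u_j$. By continuity, $|F_{v_j'}(x)-u_j|\le\delta/2$ for all $j$, all $x$ in an open ball $\mathcal N_z\ni z$, and all profiles $(v'_j)$ near $(v_j)$. The incentives of these profiles fill an open set. We can thus choose $m$ profiles whose incentives $\bar v_{z,1},\dots,\bar v_{z,m}$ form a basis. Let $\bar v^*_{z,a}$ be the dual basis.

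Choose finitely many smooth functions $\zeta_z$, compactly supported in $\mathcal N_z$, whose sum $\zeta$ equals one near $\mathbb B$. Use the probes $\chi=\zeta_z\bar v^*_{z,a}$ with the corresponding profiles and a common step $\epsilon$. They satisfy the hypothesis of Lemma A.5. If $LK\epsilon\le\delta/2$, Lemma A.1 shows that $P_i(U)\ge P_0$ whenever $\xi\neq0$. Moreover,

$$\|\mathbb E[\xi O_i]\|=O(\epsilon^{K-1}),\qquad\Gamma=\mathbb EM+O(\epsilon^{K-1}),\qquad\|\xi\|=O(1/\epsilon).$$

Since $\mathbb EM\succeq I/2$, Lemma A.4 with $\epsilon=T^{-1/(2K)}$ gives error $O(T^{-1/2+1/(2K)})$ for large $T$. Choose $K\ge1/(2\eta)$. ∎

### A.5 Minimax Error (Theorem 3.2)

The upper bound needs probes that miss only a few small balls. Fix unit vectors $v_1,\dots,v_{2m-1}$, any $m$ of which are linearly independent. Let $\ell_a(x)=v_a^\top x-\operatorname{median}(v_a^\top B)$. Extend the indices to negative values by $v_{-a}=-v_a$ and $\ell_{-a}=-\ell_a$. Fix a smooth nondecreasing $\phi$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

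**Lemma A.6.** *There are a constant $c_1>0$, a $C$-Lipschitz function $D\ge0$ and maps $\chi_a$, with $D$ and $\chi_a$ smooth on $\{D>0\}$, such that:*

1. *$\Pr(D(B)\le t)\le Ct^m$ for all $t>0$;*
2. *$\sum_a\chi_av_a^\top=I$ on $\{D>0\}$, and $\ell_a\ge c_1D/2$ wherever $\chi_a\ne0$;*
3. *$\|\nabla^kD\|\le C_kD^{1-k}$ and $\|\nabla^k\chi_a\|\le C_kD^{-k}$ for all $k\ge0$.*

*Proof.* For each $m$-element set $\mathcal I\subseteq[2m-1]$, let $z_{\mathcal I}$ be the common zero of the $\ell_a$ with $a\in\mathcal I$. Put

$$D(x)=\Bigl(\sum_{\mathcal I}\|x-z_{\mathcal I}\|^{-2}\Bigr)^{-1/2},$$

with $D(z_{\mathcal I})=0$. Then $D\le\min_{\mathcal I}\|x-z_{\mathcal I}\|\le CD$, which gives the first claim. Termwise differentiation gives $\|\nabla^k(D^{-2})\|\le C_kD^{-2-k}$, and hence the bounds on $D$.

By linear independence, $\max_{a\in\mathcal I}|\ell_a(x)|\ge c_1\|x-z_{\mathcal I}\|\ge c_1D(x)$ for every $\mathcal I$. So at least $m$ indices $a\in[2m-1]$ have $|\ell_a|\ge c_1D$. With $\omega_a=\phi(\ell_a/(c_1D))$, the matrix $Q=\sum_a\omega_av_av_a^\top$, summed over both signs, therefore satisfies $Q\succeq cI$. Set $\chi_a=\omega_aQ^{-1}v_a$, which gives the second claim. Derivatives of $\omega_a$ vanish unless $|\ell_a|\le c_1D$, so $\|\nabla^k\omega_a\|\le C_kD^{-k}$. The same bounds pass to $Q^{-1}$ and $\chi_a$. ∎

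*Main proof. Lower bounds.* For $\delta>0$, Theorem 3.4 with uniform $p$ gives $\mathcal R_T(h)\ge c\min\{h,\delta\}\delta^{m-1}$. Next take $M=I$, independent standard normal noise, and $\theta^*=\pm\beta$ with $\|\beta\|=1/(4\sqrt T)$. As $\|X\|\le2$, each round contributes at most $8\|\beta\|^2$ to the Kullback–Leibler divergence. Pinsker's inequality bounds the total variation distance by $1/2$, so the error is at least $\|\beta\|/2$ in one of the two environments. This second bound holds for every $p$ and $n$.

*Upper bounds.* Let $r>0$ satisfy $C_1\delta\le r\le r_0$, and let $0<\nu\le\nu_0$. Here $C_1\ge1$ is large and $r_0$ is small, both depending only on $m,\Lambda$, and we set $\delta_0=r_0/C_1$. The small constant $\nu_0$, and $C$ below, may also depend on $K$.

Put $r_j=2^jr$ and $J=\min\{j\ge0:r_j\ge h\}$. Define

$$\zeta_j=\phi(D/r_j)-\phi(D/r_{j+1})\quad(j<J),\qquad\zeta_J=\phi(D/r_J).$$

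On the support of $\zeta_j$ we have $D\ge r_j/2$, and also $D\le2r_j$ if $j<J$. Use the probes $\zeta_j\chi_a$, with direction $v_a$ and step $\epsilon_j=\nu\min\{1,r_j/h\}$. They satisfy Lemma A.5 with $\zeta=\phi(D/r)$. Their derivatives of order $k\le K$ are bounded by $CD^{-k}$. We check the four inputs of Lemma A.4.

*Admission.* The median of $v_a^\top B$ is at least $1/(2L)$ away from $\pm1$. By A1, the density of $v_a^\top B$ is thus at least some $c_0$ within distance $c_0$ of the median. If probe $(j,a)$ gives $\xi\neq0$, then $\ell_a(X-s)\ge c_1r_j/4$, while $h\|s\|\le K\nu r_j\le c_1r_j/8$. The agent's rank is therefore at least $1/2+c_0c_1r/8>1/2+\delta$. The agent is admitted. As in the single-DM model of Vo et al., all our statements for one DM take an admitted agent to enrol, so $P_0=1$.

*Bias.* If $x$ is in the support of $\zeta_j$ and $\|x-B\|\le Kh\epsilon_j\le K\nu r_j$, then $D(x)/2\le D(B)\le2D(x)$. Since $K>m$, summing over dyadic shells gives

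$$\mathbb E\bigl[D(B)^{-K};\ D(B)\ge r_J/4\bigr]\le Cr_J^{m-K}.$$

Using $r_j<h$ for $j<J$ and $r_J\ge h$, we obtain

$$\mathbb E R_K(B)\le C\nu^{K-1}\Bigl(\sum_{j<J}r_j^{m-1}+h^{K-1}r_J^{m-K}\Bigr)\le C\nu^{K-1}h^{m-1}.$$

Also, $\mathbb E[\|\nabla\zeta(B)\|+1-\zeta(B)]\le C'r^{m-1}$, with $C'$ independent of $K$. Lemma A.5 and $\mathbb E[|O|\mid B]\le1$ now give

$$\|\mathbb E[\xi O]\|\le C\bigl(hr^{m-1}+\nu^{K-1}h^m\bigr).$$

*Relevance.* For a given $B$, only boundedly many scales contribute to $R_{K-1}(B)$, each at most $C\nu^{K-1}$. Hence $\|\Gamma-\mathbb EM\|\le2C'r^{m-1}+C\nu^{K-1}\le1/4$, and $\sigma_{\min}(\Gamma)\ge1/4$.

*Variance.* There are at most $C(J+1)$ probes. A probe at scale $j<J$ gives $\xi\ne0$ only if $D(B)\le4r_j$. By A3 and $m\ge2$,

$$\mathbb E[\|\xi\|^2(1+O^2)]\le\frac{C(J+1)}{\nu^2}\Bigl(1+\sum_{j<J}h^2r_j^{m-2}\Bigr)\le\frac{C(J+1)^2}{\nu^2}.$$

Lemma A.4 yields

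$$\mathcal R_T(h)\le C\Bigl(hr^{m-1}+\nu^{K-1}h^m+\frac{J+1}{\nu\sqrt T}\Bigr).$$

If $h\le\delta$, take $r=C_1\delta$, $K=m+1$ and $\nu=\nu_0$. Then $J=0$ and $h^m\le h\delta^{m-1}$, which gives the first upper bound. In general, take $r=\max\{C_1\delta,r_0/T\}$ and $\nu=\nu_0T^{-1/(2K)}$, with $K>\max\{m,1/\eta\}$. Then $J+1\le C\log(2T)$, which gives the second. ∎

### A.6 Theorem 3.1 and the Corollaries

*Theorem 3.1.* Here $P_1(u)=\mathbf 1\{u>1-\rho\}$. Part 1 is the first part of Theorem 3.4. Part 2 is its second part, applied at $u=1-d$. Part 3 is Theorem 3.5 with $\delta=(\rho-1/2)/2$. ∎

*Corollary 3.3.* In Theorem 3.1, take $\beta$ to be a small positive multiple of $\theta$. An agent's response changes their outcome by $\pm\beta^\top M\theta$, and $M$ is positive definite. ∎

*Corollary 3.6.* If such a set $S$ exists, take $u_j=1-d$ for $j\in S$ and $u_j=d$ otherwise. Near $u$, the offer set is exactly $S$, so the second part of Theorem 3.4 applies. Conversely, for small $\delta$, every offer set arising from ranks in $(d-\delta,1-d+\delta)^n$ lies between the two displayed sets. If $\kappa_i$ vanishes on all such sets, the first part applies.

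When $d=1/2$, the only candidate is $S=\{j:\rho_j>1/2\}$. Under a strict order, $\kappa_i(S)>0$ only for the most preferred member of $S$. Theorem 3.5 gives that DM's upper bound, and the Gaussian pair in Appendix A.5 gives the matching lower bound. ∎
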